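# Optimal Error Growth in Monotonic Differentiable Sorting Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic differentiable sorting networks replace each comparator by a soft swap, and the errors of these swaps accumulate. With $\alpha$-Lipschitz sigmoid functions, the known bound for $\ell$ layers is $\ell/(16\alpha)$. We determine how much of this accumulation is necessary. By tilting each sigmoid by a precomputed constant, we reduce the error of every sorting network on $n$ wires to at most $\sqrt{2\ell\ln n}/(8\alpha)$. Monotonicity, the doubly-stochastic permutation matrix, and the asymptotic cost are preserved. We prove a matching lower bound, even when every comparator has its own monotonic swap. We also determine the optimal error of the three classical networks, in units of $1/\alpha$: it is $\Theta(\sqrt n)$ for the odd-even network, $\Theta(\log^{3/2}n)$ for the bitonic network, and $\Theta(\log n)$ for odd-even mergesort.

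## 1 Introduction

Differentiable sorting makes it possible to train a model from the order of its outputs [1–4]. One approach starts from a sorting network and replaces each comparator by a convex combination of its inputs, weighted by a sigmoid function [4]. Petersen et al. [5] found sigmoids that make such a network monotonic and error-bounded. They also found the one that minimizes the error of a single swap.

This leaves open which relaxation is best for a whole network. In a monotonic swap, the larger input gives up part of its value to the smaller one, however far apart they are. These transfers add up, and the bound of [5] is linear in the depth. Kim et al. [6] call this the error accumulation problem. Steeper sigmoids reduce the error, but only at the expense of the smoothness for which the network was relaxed.

We show that linear growth is caused by the symmetry $f(x)+f(-x)=1$ imposed on the sigmoid. Once this requirement is dropped, the error can be made to grow with the square root of the depth. Table 1 gives the resulting optimal orders. Depth alone does not determine them. The bitonic network is, up to a constant, as bad as any network of its depth. Odd-even mergesort has the same depth and only logarithmic error.

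**Table 1:** Smallest possible worst-case error of a monotonic relaxation with $1$-Lipschitz sigmoids. The last row holds for $C\log n\le\ell\le n^{1-\eta}$ with fixed $\eta>0$.

| Network | Depth | One symmetric sigmoid | Arbitrary sigmoids | Theorem |
|---|---|---|---|---|
| Odd-even | $n$ | $\Theta(n)$ | $\Theta(\sqrt n)$ | 12 |
| Bitonic | $\Theta(\log^2 n)$ | $\Theta(\log^2 n)$ | $\Theta(\log^{3/2} n)$ | 14 |
| Odd-even mergesort | $\Theta(\log^2 n)$ | $\Theta(\log^2 n)$ | $\Theta(\log n)$ | 16 |
| Worst network | $\ell$ | $\Theta(\ell)$ | $\Theta(\sqrt{\ell\log n})$ | 6, 11 |

**Contributions.** We introduce tilted sigmoids, which attain all optimal orders in Table 1. We develop a flow method that gives the matching lower bounds. We also show that a logistic variant is as smooth, end to end, as a single swap. On odd-even mergesort, its error is within a factor $O(\log\log n)$ of that of any equally smooth sorting operator.

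## 2 Related Work

Grover et al. [1] relax sorting through row-stochastic matrices, Cuturi et al. [2] through optimal transport, and Blondel et al. [3] through projections onto the permutahedron. Struski et al. [7] use sums of Laplace distribution functions.

Petersen et al. introduced differentiable sorting networks [4] and their monotonic version [5], which is the work closest to ours. They prove that the least error of one symmetric swap is $1/(16\alpha)$, and that $\ell$ layers increase the error by a factor of at most $\ell$ [5, Theorems 9 and 10]. Kim et al. [6] avoid accumulation by using hard swaps in the forward pass and soft swaps in the backward pass. Their backward pass is therefore not the derivative of their forward pass.

For the maximum alone, Epasto et al. [8] and Samakhoana and Grimmer [9] show that the product of error and smoothness must be of order at least $\log n$. These bounds do not depend on a network.

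**Origins of the Techniques.** Quadratic and log-sum-exp smoothing of the maximum are standard [10]. Secant slopes relative to a reference input appear in DeepLIFT [11]. Lemma 5 adapts the zero-one principle [12]. Theorem 6 uses the hyperbolic cosine potential of balancing games [13], and the gap argument in Theorem 12 is familiar from chip-firing [14]. The variance recursion in Theorem 7 is related to the analysis of dilated entropies [15]. Lemma 13 uses Fourier analysis on the cube [16].

## 3 Background: Sorting Networks

A sorting network $\mathcal N$ has $n$ wires and $\ell$ layers of disjoint comparators. Each comparator has two inputs, labeled $a$ and $b$, a min output, and a max output. The comparators cut the wires into *segments*. We write $\mathcal N(x)$ for the output on input $x$.

The **odd-even network** has $n$ layers. Layer $t$ compares wires $i$ and $i+1$ for all $i\equiv t \pmod 2$ and puts the maximum on wire $i+1$.

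Batcher's two networks [17] sort $n=2^m$ values in $m(m+1)/2$ layers. Both merge pairs of sorted blocks $a,b$ of length $N=1,2,\dots,n/2$.

In the **bitonic network**, we index blocks in increasing order from $0$ to $N-1$. The merger places $a_i$ on wire $i$ and $b_i$ on wire $2N-1-i$. It then goes through the bits of the wire index, starting with the most significant. For each bit, it compares the wires that differ only in this bit and puts the maximum where the bit is $1$. Such a sequence of layers is a *butterfly*. It has exactly one path from each input to each output.

In **odd-even mergesort**, we index blocks in decreasing order from $1$ to $N$. For $N=1$, the merger is one comparator. Otherwise, it recursively merges the odd-indexed entries of $a$ and $b$ into $v$, and the even-indexed entries into $w$. Its output is
$$c_1=v_1,\qquad c_{2i}=\max(w_i,v_{i+1}),\qquad c_{2i+1}=\min(w_i,v_{i+1})\qquad(i\ge1),\tag{1}$$
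where all sequences are padded with $-\infty$.

### 3.1 Differentiable Sorting Networks

As in [5], italic $\mathit{min}$ and $\mathit{max}$ denote relaxed operations.

**Definition 1 ($\alpha$-Relaxation).** An $\alpha$-relaxation of $\mathcal N$ assigns to each comparator $v$ a non-decreasing $\alpha$-Lipschitz function $f_v:\mathbb R\to[0,1]$ and replaces the comparator by
$$\mathit{max}_v(a,b)=f_v(a-b)\,a+(1-f_v(a-b))\,b,\qquad \mathit{min}_v(a,b)=a+b-\mathit{max}_v(a,b).$$
Each swap must be *monotonic*, meaning that both outputs are non-decreasing in both inputs. It must also be *error-bounded*, meaning that $\sup|\mathit{max}_v-\max|<\infty$. If $\hat x$ denotes the relaxed output, the *error* of the relaxation is
$$\mathcal E=\sup_{x\in\mathbb R^n}\|\hat x-\mathcal N(x)\|_\infty .$$
We write $E_\alpha(\mathcal N)$ for the infimum of $\mathcal E$ over all $\alpha$-relaxations.

Each relaxed layer multiplies its input by a doubly-stochastic matrix. Hence $\hat x=\mathbf P(x)\,x$ with a doubly-stochastic $\mathbf P(x)$. The monotonic networks of [5] are the case in which all $f_v$ equal one function $f$ with $f(x)+f(-x)=1$.

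## 4 Tilted Differentiable Sorting Networks

We first give the construction and its general error bound. Section 4.2 describes the resulting sigmoids and their smoothness.

### 4.1 Theory

We start with auxiliary swaps that push close values apart and leave distant values almost unchanged.

**Definition 2 (Expanding Swaps).** Let $\phi$ be one of the functions
$$\phi_Q(x)=\max(x,0)+\tfrac14(1-|x|)_+^2,\qquad \phi_L(x)=\ln(1+e^x).$$
With $d=|a-b|$, set
$$a\oplus b=b+\phi(a-b)=\max(a,b)+\phi(-d),\qquad a\ominus b=\min(a,b)-\phi(-d).$$
If an argument is infinite, $\oplus$ and $\ominus$ are the hard maximum and minimum. We write $U$ for the map obtained by running $\mathcal N$ with these swaps.

Both functions are convex and continuously differentiable, with $0\le\phi'\le1$ and $\phi(d)=d+\phi(-d)$. So the swaps are monotonic, preserve sums, and commute with shifts. Moreover,
$$\phi(d)\,\phi(-d)\le\phi(0)^2\qquad\text{and}\qquad e^{a\oplus b}\le e^a+e^b.\tag{2}$$
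For $\phi_Q$, the product equals $(1-d^2)_+^2/16$. For $\phi_L$, the inequality $\ln(1+t)\le t$ gives $\phi\phi''\le(\phi')^2$, so $\ln\phi$ is concave. The second inequality is an equality for $\phi_L$, and $\phi_Q\le\phi_L$ because $\frac14<\ln(1+e^{-1})$.

Expanding swaps are not convex combinations. They become convex combinations when we subtract from each segment the value it carries on the zero input.

**Definition 3 (Tilted Network).** Run $U$ on the input $0$, and let $u_e$ be the value on segment $e$. A comparator $v$ with input segments $a,b$ receives the *tilt* $\theta_v=u_a-u_b$ and the sigmoid
$$f_v(x)=\int_0^1\phi'(\theta_v+t\beta x)\,dt=\frac{\phi(\theta_v+\beta x)-\phi(\theta_v)}{\beta x}.$$
We take $\beta=4\alpha$ for $\phi_Q$ and $\beta=8\alpha$ for $\phi_L$.

**Lemma 4 (Output of the Tilted Network).** *The tilted network is an $\alpha$-relaxation, and its output is $\hat x=(U(\beta x)-U(0))/\beta$.*

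*Proof.* The derivatives $\phi_Q'$ and $\phi_L'$ are non-decreasing, with Lipschitz constants $1/2$ and $1/4$. By the integral formula, $f_v$ is non-decreasing and $\alpha$-Lipschitz, with values in $[0,1]$. Substitution gives
$$u_a\oplus u_b+\beta\,\mathit{max}_v(y,z)=(u_a+\beta y)\oplus(u_b+\beta z),$$
and the same identity holds with $\ominus$ and $\mathit{min}_v$. Thus each swap is monotonic and error-bounded. The formula for $\hat x$ follows by induction over the layers. ∎

Monotonicity lets us bound the error by looking at special inputs. Let $H(\mathcal N)$ be the largest finite output of $U$ over all inputs in $\{0,+\infty\}^n$. Let $\mathcal N^*$ be the *dual* network, in which min and max are exchanged at every comparator.

**Lemma 5 (Zero-Infinity Principle).** *The tilted network has error at most $(H(\mathcal N)+H(\mathcal N^*))/\beta$.*

*Proof.* Fix $x$ and an output $k$. After a shift, we may assume $\mathcal N_k(x)=0$. Let $y_i=+\infty$ if $x_i>0$, and $y_i=0$ otherwise. The infinite entries of $y$ move through $U$ as the positive entries of $x$ move through $\mathcal N$, so $U_k(y)$ is finite. Since $x\le y$, we obtain $U_k(x)\le U_k(y)\le H(\mathcal N)$.

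Negating all values exchanges $\oplus$ and $\ominus$. Hence, for all $x$,
$$-H(\mathcal N^*)\le U_k(x)-\mathcal N_k(x)\le H(\mathcal N).$$
Apply this to $\beta x$ and to $0$, and use Lemma 4. ∎

**Theorem 6 (Square-Root Error Bound).** *For every sorting network with $n$ wires and $\ell$ layers, the tilted network has error at most $2\phi(0)\sqrt{2\ell\ln n}/\beta$. In particular, $\phi_Q$ gives*
$$E_\alpha(\mathcal N)\le\frac{\sqrt{2\ell\ln n}}{8\alpha}.$$

*Proof.* Run $U$ on an input in $\{0,+\infty\}^n$. For $\lambda>0$, let $Z$ be the sum of $e^{\lambda y}$ over the current finite values $y$. Initially $Z\le n$, and a comparator with an infinite input leaves $Z$ unchanged.

Two finite values with mean $c$ and distance $d$ contribute $2e^{\lambda c}\cosh(\lambda d/2)$. Their swap preserves $c$ and increases $d/2$ by $\phi(-d)$. Since $(\ln\cosh)'(t)\le t$ for $t\ge0$, the logarithm of their contribution grows by at most
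$$\frac{\lambda^2}{2}\Big[\big(\tfrac d2+\phi(-d)\big)^2-\big(\tfrac d2\big)^2\Big]=\frac{\lambda^2}{2}\,\phi(-d)\,\phi(d)\le\frac{\lambda^2\phi(0)^2}{2}.$$
Thus $Z\le n\exp(\ell\lambda^2\phi(0)^2/2)$ at the output, which gives
$$H(\mathcal N)\le\min_{\lambda>0}\Big(\frac{\ln n}{\lambda}+\frac{\lambda\ell\phi(0)^2}{2}\Big)=\phi(0)\sqrt{2\ell\ln n}.$$
The same argument applies to $\mathcal N^*$, and Lemma 5 completes the proof. ∎

**Discussion.** Suppose that two distant values are compared repeatedly. A symmetric swap moves them closer each time. In $U$ with $\phi_Q$, two zeros never get more than $1$ apart, so the tilted network has error at most $1/(4\alpha)$ for any number of repetitions. The tilt records which input has won in the past and charges that input less for winning again.

### 4.2 Sigmoid Functions

The tilts depend neither on the data nor on $\alpha$. One forward pass computes all of them, after which each swap takes constant time.

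**Quadratic Family.** For $\phi_Q$ and tilt $0$, we have $f_v(x)=\frac12+\alpha x$ for $|x|\le1/(4\alpha)$, and $f_v(x)=1-1/(16\alpha x)$ for larger $x$. This is the optimal sigmoid of [5]. The first layer therefore uses that sigmoid, and later layers use tilted versions of it.

**Logistic Family.** For $\phi_L$, put $q=1/(1+e^{-\theta_v})$. Then
$$\mathit{max}_v(a,b)=\frac1\beta\ln\big(qe^{\beta a}+(1-q)e^{\beta b}\big).$$
Definition 1 limits the steepness of each swap separately. For this family, the curvature of the whole network is controlled as well.

**Theorem 7 (Depth-Independent Smoothness).** *In every tilted network built from $\phi_L$, each output satisfies*
$$|D^2\hat x_k[g,h]|\le\beta\,\|g\|_\infty\|h\|_\infty .$$
*A single swap already attains this bound.*

*Proof.* By Lemma 4, it suffices to prove the bound with constant $1$ for $U$. Let $\|g\|_\infty,\|h\|_\infty\le1$, and denote directional derivatives by subscripts. We claim that the value $y$ on every segment satisfies
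$$|y_{gh}|\le1-\tfrac12(y_g^2+y_h^2).$$
This holds at the inputs. If $y$ is $a\oplus b$ or $a\ominus b$, then for some $p\in(0,1)$,
$$y_g=pa_g+(1-p)b_g,\qquad y_{gh}=pa_{gh}+(1-p)b_{gh}\pm p(1-p)(a_g-b_g)(a_h-b_h).$$
Bound $|(a_g-b_g)(a_h-b_h)|$ by the mean of the two squares. The claim then follows from
$$pa_g^2+(1-p)b_g^2=y_g^2+p(1-p)(a_g-b_g)^2$$
and the same identity for $h$. A single swap gives equality at $x=0$ with $g=h=(1,-1)$. ∎

## 5 Error of Other Monotonic Relaxations

We now turn to lower bounds. Fix an arbitrary $\alpha$-relaxation with error $\mathcal E$. Define the *tolls* of the two inputs of comparator $v$ by
$$c_v^a=\lim_{d\to\infty}\mathit{min}_v(d,0),\qquad c_v^b=\lim_{d\to\infty}\mathit{min}_v(0,d).$$
Run the hard network on distinct numbers. At each comparator, let the winner (the larger element) pay the loser the toll of the input on which the winner arrived. A *trace* is the path of one element in some such run. Its *loss* is the amount paid minus the amount received, and it depends only on the path.

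**Lemma 8 (Tolls).** *The tolls exist, are nonnegative, and satisfy $c_v^a+c_v^b\ge1/(8\alpha)$. Every trace has loss at most $\mathcal E$.*

*Proof.* For $d>0$, the functions $\mathit{min}_v(d,0)=d(1-f_v(d))$ and $\mathit{min}_v(0,d)=d\,f_v(-d)$ are nonnegative, non-decreasing, and bounded. So their limits exist and equal their suprema. With $p=f_v(0)$, the Lipschitz condition gives
$$c_v^a\ge\sup_{d>0}d(1-p-\alpha d)=\frac{(1-p)^2}{4\alpha},\qquad c_v^b\ge\sup_{d>0}d(p-\alpha d)=\frac{p^2}{4\alpha}.$$
The sum is at least $1/(8\alpha)$.

Now let $x$ have distinct entries, and run the relaxation on $Rx$ with $R\to\infty$. By induction over the layers, a segment on the trace of $x_i$ carries $Rx_i-L+o(1)$, where $L$ is the loss accumulated so far. At the output, this gives $L\le\mathcal E$. ∎

**Corollary 9 (Symmetric Sigmoids).** *If all comparators use the same symmetric sigmoid, each of the three classical networks has error $\Omega(\ell/\alpha)$.*

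*Proof.* All tolls are equal and at least $1/(16\alpha)$. In the bitonic network, the largest element wins in all $\ell$ layers. In the odd-even network, it wins at least $n-1$ times if it starts on wire $1$.

In odd-even mergesort with $N\ge2$, consider $a_i$ for $i=N/2$, and let exactly $i$ entries of $b$ be larger. By (1), this element wins $\log_2N$ times during the merge and loses once. It ends in position $N$ of a block of length $2N$, so the situation can be repeated in every later merge. Its wins exceed its defeats by $\Omega(\log^2n)$. ∎

For general relaxations, we combine many traces so that both tolls of a comparator are charged. A *flow* $F$ assigns nonnegative weights to traces. Let $|F|$ be its total weight and $F(e)$ the weight passing through segment $e$. The *surplus* of a comparator with inputs $a,b$ and max output $M$ is
$$F(M)-\max(F(a),F(b)).$$

**Lemma 10 (Flow Bounds).**
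*(i) In any run, the $k$ largest elements pay at most $k\mathcal E$ in total to the other elements.*
*(ii) If all surpluses of a nonzero flow are nonnegative and their sum is $S$, then $\mathcal E\ge S/(8\alpha|F|)$.*

*Proof.* (i) Add the losses of the $k$ traces. Payments among them cancel, and they receive nothing from the other elements.

(ii) The weighted sum of the losses is at most $|F|\mathcal E$. In this sum, the coefficient of $c_v^a$ is the weight going from $a$ to $M$, minus the weight going from $b$ to the min output. This equals $F(M)-F(b)$. Likewise, the coefficient of $c_v^b$ is $F(M)-F(a)$. Both coefficients are at least the surplus, so Lemma 8 gives the claim. ∎

**Theorem 11 (Optimality of the Square-Root Bound).** *There is an absolute constant $C$ with the following property. For every $\eta\in(0,1)$, all sufficiently large $n$, and $C\log_2n\le\ell\le n^{1-\eta}$, some sorting network with $n$ wires and at most $\ell$ layers has*
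$$E_\alpha(\mathcal N)=\Omega\big(\sqrt{\eta\,\ell\log n}/\alpha\big).$$

*Proof.* See Appendix A. ∎

## 6 Evaluation of the Classical Networks

### 6.1 Odd-Even Network

For this network, the logarithm in Theorem 6 can be removed.

**Theorem 12 (Optimal Error of the Odd-Even Network).**
$$(1-o(1))\frac{\sqrt n}{16\alpha}\le E_\alpha\le\frac{\sqrt{6n}}{2\alpha}.$$

*Proof.* **Lower bound.** Let $W=\lfloor\sqrt n\rfloor$. If the largest element starts on an odd wire $j\le n-W$, it moves from wire $i$ to wire $i+1$ in layer $i-j+1$. From each of these $T=\lceil(n-W)/2\rceil$ paths, select the $W$ moves with $i\ge n-W$. This gives $TW$ distinct comparators.

By Lemma 10(i) with $k=1$, the tolls of their lower inputs sum to at most $T\mathcal E$. Now apply Lemma 10(i) to an already sorted input. It shows that the tolls of the upper inputs of all comparators on wires $(n-k,n-k+1)$ sum to at most $k\mathcal E$. Summing over $k\le W$, we get
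$$\frac{TW}{8\alpha}\le\Big(T+\frac{W(W+1)}2\Big)\mathcal E,$$
which is the stated bound.

**Upper bound.** Run $U$ with $\phi_Q$ on an input in $\{0,+\infty\}^n$. A swap first sorts its inputs. If they are finite and at distance $d<1$, it then moves them symmetrically apart to distance $(1+d^2)/2\le1$.

After layer $t$, call wire $i$ *rising* if $i\equiv t+1\pmod2$, and *falling* otherwise. Every comparator has one input of each type. Its max output is rising and its min output is falling. With $\psi(y)=\frac12\max(-1,\min(y,1))$, define
$$\Psi=\sum_{y_i<\infty}(y_i)_+ +\sum_{i\text{ falling}}\psi(y_i)-\sum_{i\text{ rising}}\psi(y_i).$$

Sorting a pair does not increase $\Psi$, because $\psi$ is non-decreasing. While the two values move outward at unit speed, the $\psi$-terms cannot increase, and the first sum grows only if the values have opposite signs. In that case it grows at rate $1$. Both values then lie in $[-1,1]$, so the $\psi$-terms decrease at rate $1$. Hence no comparator increases $\Psi$.

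Each layer has at most two idle wires, and the change of type of an idle wire adds at most $1$. Initially $\Psi\le n/2$, so at the output $\Psi\le5n/2$. Therefore
$$\sum_{y_i<\infty}(y_i)_+\le3n.\tag{3}$$

Next, list the finite values in sorted order. We claim that consecutive values are never more than $1$ apart. This holds initially. When a pair moves outward, every new gap either lies between the two new values or is contained in an old gap, which proves the claim.

The finite values sum to zero, so the smallest is at most $0$. If the largest is $Y$, the left side of (3) is thus at least $\sum_{j\ge0}(Y-j)_+\ge Y^2/2$. This gives $H(\mathcal N)\le\sqrt{6n}$.

After reversing the wires, the dual is again an odd-even network, possibly with the other starting parity. The same argument applies to it, and Lemma 5 finishes the proof. ∎

### 6.2 Bitonic Network

We construct a flow that wins slightly more often than it loses. Such a flow leaves a merger with its low-order bits biased toward $1$. The next merger reverses one of its two blocks, which complements these bits. The flow therefore becomes symmetric, and restoring the bias produces new surplus in every merge.

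For $z\in\{0,1\}^s$, let $\bar z$ be its complement. Put $\lambda=\sqrt{2/(9s)}$, and let $\nu$ be the product distribution in which each bit is $1$ with probability $(1+\lambda)/2$.

**Lemma 13 (Surplus of a Butterfly).** *Let $\mu$ be a flow of total weight $w>0$ entering a butterfly with wires $\{0,1\}^s$. Suppose that*
$$\mu(z)=\mu(\bar z)\qquad\text{and}\qquad|\mu(z)-\mu(z')|\le\lambda\,(\mu(z)+\mu(z'))\tag{4}$$
*whenever $z$ and $z'$ differ in one bit. At each comparator, send the fraction $(1+\lambda)/2$ of each incoming flow to the max output. Then the outgoing flow is $w\nu$, all surpluses are nonnegative, and their sum is at least $w\sqrt{2s}/24$.*

*Proof.* Assume $w=1$, and number the bits so that they are processed in the order $s,\dots,1$. Before bit $j$ is processed, wire $z$ carries the product of marginals $\nu(z_{>j})\,\mu(z_{\le j})$. After the last layer it carries $\nu(z)$.

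Write $\mu_0,\mu_1$ for the values of $\mu(z_{\le j})$ at $z_j=0,1$. The corresponding comparator has surplus
$$\tfrac12\,\nu(z_{>j})\big[\lambda(\mu_0+\mu_1)-|\mu_0-\mu_1|\big].$$
This is nonnegative, as we see by summing (4) over the bits above $j$.

Take expectations over uniform $z$. Let $D=2^s\mu$, $D_j=\mathbb E[D\mid z_{\le j}]$, and $V=\operatorname{Var}D$. By Cauchy–Schwarz and the orthogonality of martingale differences, the total surplus is
$$\frac12\Big(\lambda s-\sum_{j=1}^s\mathbb E|D_j-D_{j-1}|\Big)\ge\frac12\big(\lambda s-\sqrt{sV}\big).$$

Since $D(z)=D(\bar z)$, the Fourier coefficients $\widehat D(A)$ vanish for odd $|A|$. Let $z^j$ denote $z$ with bit $j$ flipped. Parseval's identity and (4) give
$$2V\le\sum_A|A|\,\widehat D(A)^2=\sum_j\mathbb E\Big(\frac{D(z)-D(z^j)}2\Big)^2\le\lambda^2s\,\mathbb ED^2=\lambda^2s\,(1+V).$$
As $\lambda^2s=2/9$, it follows that $V\le\frac9{16}\lambda^2s$. The total surplus is thus at least $\lambda s/8=\sqrt{2s}/24$. ∎

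**Theorem 14 (Optimal Error of the Bitonic Network).** *The bitonic network has $E_\alpha=\Theta(\log^{3/2}n/\alpha)$.*

*Proof.* The upper bound is Theorem 6. For the lower bound, let $n=2^m$ and $s=\lfloor m/4\rfloor\ge1$. We collect surplus in the last $s$ rounds of merging. Write an index within a block as $(g,z)$, where $z$ consists of the lowest $s$ bits and $g$ is the *group*. Before these rounds, each block has $2^h$ groups, where $h=m-2s\ge2s$. We call these the initial blocks.

**Initial flow.** Fix an input with distinct entries in which every initial block contains exactly $2^s$ of the $n2^{-h}$ largest elements. Call these elements *heavy*, and give each of their complete traces the weight $\Gamma=4^s$. Give weight $0$ to the $2^s$ smallest elements of each initial block.

The remaining elements are *light*. Give each of them weight $1$, and follow its trace to the end of its initial block. Within a block, weight is non-decreasing in value, so all surpluses up to this point are zero. The total light weight lies between $n/2$ and $n$. The total heavy weight is $n2^{-h}4^s\le n$.

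We extend the light flow so that, after $t=0,\dots,s$ further rounds, all blocks carry the same flow, of the following form:

- The lowest $2^t$ groups carry no flow.
- The highest $2^t$ groups carry only heavy flow, with weight $\Gamma$ on each wire.
- Every other wire $(g,z)$ carries light flow $w_g\,\nu_t(z)$. Here $0<w_g\le2^{s+t}$ is non-decreasing in $g$, $\nu_0$ is uniform, and $\nu_t=\nu$ for $t\ge1$.

This holds for $t=0$. Note that these light flows are all smaller than $\Gamma$.

**One round.** Consider a merger of blocks $a,b$ with $G$ groups each. For each fixed $z$, the layers acting on the group bits form a bitonic merger of the two sequences $(a_{(g,z)})_g$ and $(b_{(g,\bar z)})_g$. The flows on both sequences are non-decreasing. Break ties so that both are strictly increasing, and route the flows as this merger would sort them.

All surpluses in these layers are zero. The routing agrees with the heavy traces, because heavy elements are the largest both in value and in flow.

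Afterwards, the lowest $2^{t+1}$ groups are empty and the highest $2^{t+1}$ groups are heavy. In any other group $g$, the flow $\mu_g(z)$ is a fixed order statistic of the multiset
$$\{w_j\,\nu_t(z)\}_j\cup\{w_j\,\nu_t(\bar z)\}_j .$$
This multiset is the same for $z$ and $\bar z$. Flipping one bit of $z$ changes each member, and hence each order statistic, by a factor of at most $(1+\lambda)/(1-\lambda)$ in either direction. So $\mu_g$ satisfies (4).

The remaining layers form a butterfly inside each group. In the light groups, route the flow as in Lemma 13. The new totals $w'_g=\sum_z\mu_g(z)$ are positive and non-decreasing in $g$. They are at most $2\max_jw_j$, since $\mu_g(z)\le(\nu_t(z)+\nu_t(\bar z))\max_jw_j$. This restores the invariant. The heavy and empty groups have surplus zero, so the whole round contributes a surplus of at least $(n/2)\sqrt{2s}/24$.

**The light paths are traces.** Suppose that a light path enters a merger with index $i=(g,z)$ in its block and leaves with index $k=(g',z')$. Then $g'-g$ is the number of entries of the other sequence that were ranked below it. That sequence has both an empty and a heavy entry, so $1\le g'-g\le G-1$. Hence $0<k-i<G2^s$.

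We can therefore choose the inputs of the other block so that exactly $k-i$ of them are smaller than the element we follow. That element then ends at index $k$. It takes the prescribed path, because paths through a butterfly are unique. The choices in different rounds concern disjoint sets of inputs, so one input realizes the entire path.

Lemma 10(ii), with $|F|\le2n$ and $S\ge sn\sqrt{2s}/48$, now gives $\mathcal E\ge s^{3/2}/(550\alpha)$. ∎

### 6.3 Odd-Even Mergesort

The odd-even merger reverses neither block, and its outputs can be bounded through sparse arithmetic progressions of its inputs. Define $\gamma_0=0$ and $\gamma_{d+1}=\gamma_d\oplus0$. This sequence is non-decreasing. For $\phi_Q$ we have $\gamma_d\le1$, and for $\phi_L$ we have $\gamma_d=\ln(d+1)$.

**Lemma 15 (Outputs of a Soft Merger).** *Apply the odd-even merger with expanding swaps to arbitrary sequences $a,b$ of length $N$, padded with $-\infty$. Let $r,s\ge0$ be integers with $r\equiv s\pmod{2^d}$, and put*
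$$Z=\max_{\rho}\Big(\sum_{i>r,\ i\equiv\rho}e^{a_i}+\sum_{i>s,\ i\equiv\rho}e^{b_i}\Big),$$
*where the congruences are modulo $2^d$. Then $c_{r+s+1}\le\ln Z$ and $c_{r+s+2}\le\ln Z+\gamma_d$.*

*Proof.* Call these two entries the *first* and the *second* output. For $d=0$, the second bound follows from the first bound applied to $(r+1,s)$.

We use induction on $N$. For $N=1$, the claims follow from $c_2\le\min(a_1,b_1)$ and $c_2\le c_1\le\ln(e^{a_1}+e^{b_1})$.

For $N\ge2$, apply the induction hypothesis to $v$ with $(\lceil r/2\rceil,\lceil s/2\rceil)$ and to $w$ with $(\lfloor r/2\rfloor,\lfloor s/2\rfloor)$, using the exponent $\max(d-1,0)$. The resulting quantities satisfy $Z_v+Z_w=Z$ if $d=0$, and $\max(Z_v,Z_w)=Z$ otherwise. There are three cases.

- If $r+s=2i-1$, then $d=0$. The entry $c_{2i}=w_i\oplus v_{i+1}$ combines two first outputs, so (2) gives $e^{c_{2i}}\le Z_w+Z_v=Z$.
- If $r+s=2i$ and both are even, then $c_{2i+1}\le v_{i+1}$, which is a first output. The entry $c_{2i+2}=w_{i+1}\oplus v_{i+2}$ combines a first and a second output.
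- If $r+s=2i$ and both are odd, then $c_{2i+1}\le w_i$, which is a first output. The entry $c_{2i+2}=w_{i+1}\oplus v_{i+2}$ combines a second and a first output.

In the last two cases, for $d\ge1$, we obtain $c_{2i+2}\le(\ln Z+\gamma_{d-1})\oplus\ln Z=\ln Z+\gamma_d$. ∎

**Theorem 16 (Optimal Error of Odd-Even Mergesort).**
$$\frac{\log_2n}{16\alpha}\le E_\alpha\le\frac{7\log_2n}{2\alpha}.$$
*With $\phi_L$, the tilted network has error $O(\log n\log\log n/\beta)$.*

*Proof.* **Lower bound.** The comparators that the largest element can visit form a complete binary tree of depth $m=\log_2n$. Start at the root and always descend to the input with the larger toll. This gives a trace with loss at least $m/(16\alpha)$.

**Upper bound.** Run $U$ on an input in $\{0,+\infty\}^n$. We claim that a block $a$ of length $2^t$ with $r$ infinite entries satisfies, after its merger,
$$e^{a_{r+j}}\le\frac{A_t}{j^2}\quad\text{for all }j\ge1,\qquad\text{where }A_t=(256\,e^{\gamma_m})^t.$$
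This holds for $t=0$. Now merge two such blocks, with $r$ and $s$ infinite entries, and consider $c_{r+s+j}$. We may assume $j\le n$.

If $j\le3$, Lemma 15 with $(r+j-1,s)$ and $d=0$ gives $e^{c_{r+s+j}}\le4A_t\le36A_t/j^2$.

If $j\ge4$, take $D=2^d$ with $j/8<D\le j/4$. Choose $J\in\{j-1,j-2\}$ so that $r+s+J$ is even. Choose $p\in[D,2D)$ with $p\equiv(s-r+J)/2\pmod D$, and let $q=J-p$. Then $q\ge D$ and $r+p\equiv s+q\pmod D$.

Apply Lemma 15 to $(r+p,s+q)$. The entry $c_{r+s+j}$ is its first or second output, and
$$Z\le2A_t\sum_{k\ge1}\frac1{(kD)^2}\le\frac{4A_t}{D^2}\le\frac{256A_t}{j^2}.$$
Since $\gamma_d\le\gamma_m$, this proves the claim.

It follows that $H(\mathcal N)\le m(\ln256+\gamma_m)$. This is at most $7m$ for $\phi_Q$, and it is $O(m\log m)$ for $\phi_L$. Reversing the order within all blocks exchanges $v$ and $w$ in (1) and identifies $\mathcal N^*$ with $\mathcal N$. Lemma 5 gives both upper bounds. ∎

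Finally, we compare this network with arbitrary smooth operators. The logarithmic lower bound below is of the known type [8, 9], and we include a proof in our normalization.

**Corollary 17 (Comparison with All Smooth Operators).** *Let $n=2^m$. Every $C^2$ sorting operator satisfying the curvature bound of Theorem 7 has error at least $m/(4\beta)$. Tilted odd-even mergesort with $\phi_L$ is within a factor $O(\log\log n)$ of this bound and uses $O(n\log^2n)$ swaps.*

*Proof.* Let $M$ be the output that approximates the maximum, with error at most $\mathcal E$. Index the coordinates by $u\in\{\pm1\}^m$, and set $h^j_u=u_j$. For independent uniform signs $\xi_j$, the vector $X=\beta^{-1}\sum_j\xi_jh^j$ always has maximum $m/\beta$. Adding the terms one at a time, Taylor's theorem gives $\mathbb EM(X)\le M(0)+m/(2\beta)$. Hence $m/\beta-\mathcal E\le\mathcal E+m/(2\beta)$. The second statement follows from Theorems 7 and 16. ∎

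## 7 Conclusion

We determined the optimal order of error accumulation in monotonic differentiable sorting networks, both in the worst case and for the three classical architectures. One precomputed tilt per comparator attains it in each case. The results also separate two networks of equal depth, and they favor odd-even mergesort over the bitonic network for large $n$.

Our bounds concern the worst-case error of the sorted values, and we have not optimized their constants. The effect of tilting on training at practical sizes remains to be measured.

## Appendix A: Additional Proofs

*Proof of Theorem 11.* We use the theorem of Ajtai, Komlós, and Szemerédi [18]: for an absolute constant $C_0$ and every $n\ge2$, there is a sorting network with at most $C_0\log_2n$ layers. Let $C=\max(20,2C_0)$, and put
$$h=\lfloor\eta\log_2n\rfloor,\qquad K=\big\lfloor\sqrt{\ell/(20h)}\big\rfloor,\qquad W=hK,\qquad T=2KW.$$
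For large $n$, we have $h,K\ge1$ and $T\le\ell/10$.

**The network.** Take a rooted tree with levels $0,\dots,W$, in which level $j\ge1$ has $N_j=2^{\lceil j/K\rceil-1}$ nodes. All nodes on one level have the same number of children. Each node is a wire. Each leaf also has $T$ private extra wires, which form level $W+1$. This uses at most $2^h(K+T/2)\le2^hT\le n$ wires. Any remaining wires stay idle for now.

Perform $T$ sweeps. Sweep $t$ first compares every leaf with its $t$-th extra wire. Then, for $j=W,\dots,1$, it compares every node on level $j$ with its parent. The maximum always moves toward the root.

Schedule the comparisons of sweep $t$ between levels $j$ and $j-1$ in time slot $2t+W-j$. This respects the order of the comparisons on every wire. Each slot needs at most two layers, so the sweeps take at most $2(2T+W)\le5T\le\ell/2$ layers. Append the network of [18] on all $n$ wires. The result is a sorting network with at most $\ell$ layers.

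**The error.** For $1\le j\le W$, consider the $TN_j$ sweep comparators between levels $j$ and $j-1$. Let $p_j$ be the average toll of their child inputs, and $q_j$ the average toll of their parent inputs.

Place the largest element on a uniformly random extra wire. It climbs to the root during one sweep. At each level, it enters a uniformly random one of these comparators through the child input. Lemma 10(i) with $k=1$ gives $\sum_jp_j\le\mathcal E$.

Now take an input in which every value on a level exceeds all values on deeper levels, with the idle wires smallest. No element moves during the sweeps. The levels $0,\dots,j-1$ hold the largest elements, and there are at most $\sum_{i=1}^jN_i\le2KN_j$ of them. Lemma 10(i) gives $TN_jq_j\le2KN_j\mathcal E$, that is, $q_j\le\mathcal E/W$.

Combining the two estimates with Lemma 8 yields
$$\frac W{8\alpha}\le\sum_{j=1}^W(p_j+q_j)\le2\mathcal E .$$
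Therefore $\mathcal E\ge hK/(16\alpha)=\Omega(\sqrt{\eta\,\ell\log n}/\alpha)$. ∎

For the remaining entry in the last row of Table 1, follow the network of [18] by $\lfloor\ell/2\rfloor$ comparisons of its two largest outputs. With one symmetric sigmoid, the largest element loses at least $\lfloor\ell/2\rfloor/(16\alpha)$. The upper bounds in that column are those of [5, Theorems 9 and 10].
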